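\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\im}{\operatorname{Im}}

\title{Boundary controllability of the deformation of viscoelastic strings and bodies under a rough external traction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deformation of a viscoelastic string under a smooth time dependent traction can be controlled from the boundary after a critical time $T_0$. We study tractions which are only measurable, bounded and bounded away from zero. The memory kernel has locally bounded variation, and both the control and the solution are required to be square integrable. For the string, each $L^2$ target is reached at almost every time $T>T_0$, and each target in $H^{1/2}_{00}$ at every time $T>T_0$. If the traction is H\"older continuous of order $\alpha<1$, then $(1-\alpha)/2$ derivatives suffice, and this number is optimal. These facts follow from a criterion for controllability at a given time $T>T_0$, which is necessary and sufficient and does not involve the kernel. If the traction has bounded variation near the final time, every $L^2$ target is reached, also when $T=T_0$. In contrast, every modulus of continuity weaker than Lipschitz admits a traction for which the string is exactly controllable at no time. The positive results hold in any dimension, provided that the deformation of the corresponding elastic body is controllable.
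\end{abstract}

\noindent{\bf Keywords:} controllability, viscoelasticity, integrodifferential system, nonsmooth coefficients, Weyl function.

\section{Introduction}

The traction which a machine exerts on one of its vibrating parts changes with time, and in the presence of impacts or switching it is far from smooth. We ask how much regularity of the traction is needed to control the shape of that part. The model is
\begin{equation}\label{eq:model}
w_{tt}=P(t)\nabla\cdot(c\nabla w)+\int_0^tM(t-s)P(s)\nabla\cdot(c\nabla w)(s)\dd s .
\end{equation}
Here $w=w(\xi,t)$ with $\xi\in\Omega\subset\mathbb R^d$, $c=c(\xi)$ describes the material, $M$ is the memory kernel and $P$ is the traction. The control $f$ acts on a part $\Gamma$ of the boundary:
\begin{equation}\label{eq:data}
w(\cdot,0)=w_t(\cdot,0)=0,\qquad w=\frac{f}{cP}\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma .
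\end{equation}
The problem is to achieve $w(\cdot,T)=W$ for a prescribed target $W\in L^2(\Omega)$, with $f$ and $w$ square integrable.

The \emph{string} is the case $\Omega=(0,\pi)$, $\Gamma=\{0\}$. Put
\[
L(T)=\int_0^T\sqrt{P(t)}\dd t,\qquad \ell=\int_0^\pi c(\xi)^{-1/2}\dd\xi ,
\]
and let $L(T_0)=\ell$. Pandolfi \cite{P13} proved, for $M\in W^{2,2}_{\rm loc}$ and with the normalization $\ell=\pi$, that every target is reached at every time $T\ge T_0$. His proof uses a Liouville transformation and differentiates $P$ several times.

We assume only that $P$ is measurable, bounded and bounded away from zero, and that $M$ has locally bounded variation. For the string we prove the following.
\begin{enumerate}
\item For $T>T_0$, every $L^2$ target is reached if and only if a certain sequence is bounded. The sequence is computed from an ordinary differential equation and does not depend on $M$.
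\item Each $L^2$ target is reached at almost every time $T>T_0$.
\item At every time $T>T_0$, all targets with half a derivative are reached. If $P$ is H\"older continuous of order $\alpha$, then $(1-\alpha)/2$ derivatives suffice. These exponents are optimal.
\item If $P$ has bounded variation on some interval $(T-\delta,T)$ and $T\ge T_0$, then every $L^2$ target is reached at time $T$. This contains the controllability theorem of \cite{P13}.
\item No modulus of continuity weaker than Lipschitz guarantees exact controllability at even one time. For no traction can $T_0$ be lowered.
\end{enumerate}
Statements 1--4 hold in any dimension when the deformation of the elastic body is controllable, with $\ell$ replaced by its control time.

Section~\ref{sec:prel} contains the assumptions and preliminaries. The positive results are in Section~\ref{sec:control} and the negative ones in Section~\ref{sec:sharp}. Section~\ref{sec:source} treats the source problem of \cite{P13}. The auxiliary lemmas are proved in the Appendix.

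\subsection{Further references}

Strings without memory under a variable traction were studied with moment methods in \cite{AB03}, for a slowly varying traction, and in \cite{ABP}, where that restriction is removed. For a constant traction, viscoelastic strings are treated in \cite{AB13,LPS} and multidimensional bodies in \cite{Kim,P15}. In particular, \cite{P15} shows that for $M\in H^2_{\rm loc}$ and $d\le3$ the sharp control time is that of the system without memory. See \cite{P18} for a survey. Several of these papers also control the velocity. Like \cite{P13}, we control only the deformation.

For coefficients which are rough in \emph{space}, H\"older continuity allows an infinite loss of derivatives in the observability inequality \cite{CZ}. The Zygmund and log-Lipschitz classes are studied in \cite{FZ}. For coefficients which are H\"older continuous in \emph{time}, the Cauchy problem itself can lose infinitely many derivatives \cite{CDS}; see \cite{GG} for a recent account. So no energy estimate is available under our assumptions, and it may be surprising that the loss in the control problem is at most one half. We know of no earlier exact controllability result for a merely measurable or H\"older traction.

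Several tools are borrowed. The memory is moved to a lower order term by MacCamy's trick (see \cite{P18}). Sidewise energy estimates are classical for strings (see \cite{Z93}), and we apply them in higher dimension through a transmutation in the spirit of \cite{Miller}. The function $\mu$ below is a variant of the imaginary part of the Weyl function, whose mean is related to the rotation number as in \cite{JM}. The regularized energy in the proof of Lemma~\ref{lem:mu}(c) and the resonant coefficients in the proof of Theorem~\ref{th:sharp}(i) come from \cite{CDS}; the latter were brought to control theory in \cite{CZ}.

\section{Assumptions and preliminaries}\label{sec:prel}

The following assumptions are always in force.
\begin{enumerate}
\item $P$ is measurable and $0<p_0\le P(t)\le p_1$ for $t\ge0$. Since only bounded time intervals are used, local bounds would be enough.
\item $M$ has bounded variation on every interval $[0,T]$.
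\item Either we are in the case of the string, with $c\in C^1[0,\pi]$, or $\Omega$ is a smooth bounded domain, $\Gamma$ is open in $\partial\Omega$ and $c\in C^\infty(\overline\Omega)$. In both cases $c$ is strictly positive.
\end{enumerate}
Data, controls and targets are real. We put $U=L^2(\Gamma)$, so that $U=\mathbb R$ for the string, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for its inner product and norm. The letter $C$ denotes constants which may change from line to line.

Let $\{\phi_n\}$ be an orthonormal basis of $L^2(\Omega)$ of Dirichlet eigenfunctions, with $\nabla\cdot(c\nabla\phi_n)=-\la_n^2\phi_n$ and $0<\la_1\le\la_2\le\dots$. Let $\gamma_n\in U$ be the inward normal derivative of $\phi_n$ on $\Gamma$. For the string, $\gamma_n=\phi_n'(0)\ne0$ and $\la_n=n\pi/\ell+O(1)$. The Fourier coefficients of $W$ are denoted $W_n$, and for $s\ge0$
\[
X_s=\Big\{W\in L^2(\Omega):\ \sum\la_n^{2s}W_n^2<\infty\Big\}.
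\]
Thus $X_s=H^s(\Omega)$ for $s<1/2$, and $X_{1/2}=H^{1/2}_{00}(\Omega)$.

\subsection{Representation of the solution}

Let $*$ denote convolution on $[0,t]$. Projection of \eqref{eq:model}--\eqref{eq:data} on $\phi_n$ gives
\[
w_n''=(I+M*)\big(-\la_n^2Pw_n+\langle f,\gamma_n\rangle\big),\qquad w_n(0)=w_n'(0)=0 .
\]
The inverse of $I+M*$ is $I+R*$, where $R=-M-M*R$. The function $M*R$ is locally absolutely continuous, so $R$ has locally bounded variation. Let the measure $\rho$ be the derivative of $R$, after $R$ is extended by zero to $t<0$. Then $R*w_n''=\rho*w_n'$, and the equation becomes
\begin{equation}\label{eq:modal}
w_n''+\rho*w_n'+\la_n^2Pw_n=\langle f,\gamma_n\rangle,\qquad w_n(0)=w_n'(0)=0 .
\end{equation}
After one integration this is a Volterra equation for $w_n'$ with bounded kernel. Hence it has a unique solution in $H^2(0,T)$ for arbitrary initial data and any right hand side in $L^2(0,T)$, and the solution depends continuously on them. We shall often use Young's inequality:
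\begin{equation}\label{eq:young}
\|\rho*v\|_{L^2(0,t)}\le|\rho|([0,T])\,\|v\|_{L^2(0,t)},\qquad 0\le t\le T .
\end{equation}

When $P$ is rough, we cannot expect $\sum w_n\phi_n$ to converge for every $f$. So we include convergence among the requirements on the control.

\begin{Definition}\label{def}
The \emph{reachable set} $\RR(T)$ consists of those $W\in L^2(\Omega)$ for which there is $f\in L^2(0,T;U)$ such that the solutions of \eqref{eq:modal} satisfy
\[
w=\sum w_n\phi_n\in L^2(\Omega\times(0,T)),\qquad w_n(T)=W_n\ \text{ for every }n .
\]
\end{Definition}

\subsection{The elastic system}

We write $\RR_0(S)$ for the reachable set at time $S$ when $P=1$ and $M=0$. Let
\[
e_n(x)=\frac{\sin\la_nx}{\la_n}\,\gamma_n .
\]
The direct inequality for the wave equation \cite{LLT} states that, for every $S>0$ and every finite sequence $\{a_n\}$,
\begin{equation}\label{eq:direct}
\int_0^S\Big|\sum a_ne_n(x)\Big|^2\dd x\le C_S\sum a_n^2 .
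\end{equation}
Hence elastic solutions are always square integrable, and $W\in\RR_0(S)$ if and only if
\begin{equation}\label{eq:R0}
W_n=\int_0^S\langle g,e_n\rangle\dd x\quad\text{for every $n$, with some }g\in L^2(0,S;U).
\end{equation}
The equality $\RR_0(S_0)=L^2(\Omega)$ is equivalent to the inverse inequality
\begin{equation}\label{eq:inverse}
\sum a_n^2\le C\int_0^{S_0}\Big|\sum a_ne_n(x)\Big|^2\dd x .
\end{equation}
For the string, \eqref{eq:inverse} holds with $S_0=\ell$. The classical argument is recalled in the Appendix. For a smooth domain, it holds if the geometric control condition of \cite{BLR} is satisfied in a time smaller than $2S_0$: apply the observability inequality of \cite{BLR} on $(-S_0,S_0)$ to solutions which are odd in time. Whenever \eqref{eq:inverse} is assumed, $T_0$ is defined by $L(T_0)=S_0$.

\subsection{A function associated with the traction}

For $\la>0$ let $\psi=\psi_\la$ be the complex solution of
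\[
\psi''+(\la^2P-i\la)\psi=0,\qquad\psi(0)=0,\quad\psi'(0)=1 .
\]
We have $(\im\bar\psi\psi')'=\la|\psi|^2$. Hence $\psi(T)\neq0$ for $T>0$, and we can define
\begin{equation}\label{eq:mu}
\mu(\la,T)=\frac1\la\im\frac{\psi'(T)}{\psi(T)}=\frac1{|\psi(T)|^2}\int_0^T|\psi|^2\dd t>0 .
\end{equation}
For real $u\in H^2(0,T)$ put
\[
J_\la(u)=\int_0^T\big[(u''+\la^2Pu)^2+\la^2u^2\big]\dd t .
\]

\begin{Lemma}\label{lem:mu}
The function $\mu$ has the following properties.
\begin{itemize}
\item[(a)] If $u\in H^2(0,T)$ is real and $u(0)=0$, then
\begin{equation}\label{eq:upper}
\la^2\mu(\la,T)\,u(T)^2\le J_\la(u).
\end{equation}
If also $u(T)=0$, then
\begin{equation}\label{eq:lower}
u'(T)^2\le\mu(\la,T)\,J_\la(u).
\end{equation}
\item[(b)] For every $K>0$, $\int_0^K\mu(\la,T)\dd T\le(2+p_1)K+(K+\pi)/\la$.
\item[(c)] Let $0\le\alpha\le1$ and $|P(t)-P(t')|\le H|t-t'|^\alpha$ on an interval $[T-\delta,T]$. Then $\mu(\la,T)=O(\la^{1-\alpha})$ as $\la\to\infty$. For $\alpha=0$ this applies to every $P$.
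\item[(d)] For every $D$ there is $C$ such that $\mu(\nu,T)\le C\mu(\la,T)$ whenever $\la,\nu\ge1$ and $|\la-\nu|\le D$.
\end{itemize}
\end{Lemma}

We postpone the proof to the Appendix.

\section{The control problem}\label{sec:control}

Our main result shows that $\mu$ governs controllability after the time $T_0$.

\begin{Theorem}\label{th:main}
Assume \eqref{eq:inverse} and let $T>T_0$.
\begin{itemize}
\item[(i)] If $W\in L^2(\Omega)$ and $\sum\mu(\la_n,T)W_n^2<\infty$, then $W\in\RR(T)$. The control can be chosen so that
\[
\|f\|^2_{L^2(0,T;U)}+\|w\|^2_{L^2(\Omega\times(0,T))}\le C\sum\mu(\la_n,T)W_n^2 ,
\]
with $C$ independent of $W$.
\item[(ii)] Let $s\ge0$. Then $X_s\subseteq\RR(T)$ if and only if
\begin{equation}\label{eq:criterion}
\sup_n\la_n^{-2s}\mu(\la_n,T)<\infty .
\end{equation}
\end{itemize}
The ``only if'' part of (ii) holds for every $T>0$ and does not need \eqref{eq:inverse}.
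\end{Theorem}

Together with Lemma~\ref{lem:mu}, this gives explicit results.

\begin{Theorem}\label{th:rough}
Assume \eqref{eq:inverse}.
\begin{itemize}
\item[(i)] Each $W\in L^2(\Omega)$ belongs to $\RR(T)$ for almost every $T>T_0$.
\item[(ii)] $X_{1/2}\subseteq\RR(T)$ for every $T>T_0$.
\item[(iii)] If $T>T_0$ and $P$ is H\"older continuous of order $\alpha\in(0,1]$ on an interval $[T-\delta,T]$, then $X_{(1-\alpha)/2}\subseteq\RR(T)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:mu}(b) gives $\int_0^K\sum\mu(\la_n,T)W_n^2\dd T\le C_K\|W\|^2$ for every $K$. So the series is finite for almost every $T$, and Theorem~\ref{th:main}(i) gives (i). The other statements follow from Lemma~\ref{lem:mu}(c) and Theorem~\ref{th:main}(ii).
\end{proof}

The next theorem covers the critical time. Its first two assertions need no geometric assumption.

\begin{Theorem}\label{th:BV}
Let $T>0$. If $P$ has bounded variation on an interval $(T-\delta,T)$, then $\RR_0(L(T))\subseteq\RR(T)$. If $P$ has bounded variation on $(0,T)$, then $\RR_0(L(T))=\RR(T)$. In both cases, $\RR(T)=L^2(\Omega)$ if \eqref{eq:inverse} holds and $T\ge T_0$.
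\end{Theorem}

In the rest of this section $T$ is fixed, $Q(t)=P(T-t)$ and $S=L(T)$. We reduce the problem to an inequality, transform it to one space dimension, and then prove Theorems~\ref{th:main} and~\ref{th:BV}.

\subsection{Reduction to an inequality}

A \emph{test family} is a sequence $y=\{y_n\}$ of real functions in $H^2(0,T)$, only finitely many of them nonzero, with $y_n(0)=0$. We associate with it
\[
a_n=y_n'(0),\qquad F_n=y_n''+\rho*y_n'+\la_n^2Qy_n,\qquad h=\sum y_n\gamma_n,
\]
\[
\NN(y)^2=\|h\|^2_{L^2(0,T;U)}+\sum\|F_n\|^2_{L^2(0,T)} .
\]
The finitely many nonzero pairs $(a_n,F_n)\in\mathbb R\times L^2(0,T)$ can be prescribed at will.

The initial conditions give $w_n'*y_n=w_n*y_n'$ and $w_n''*y_n=a_nw_n+w_n*y_n''$. Convolving \eqref{eq:modal} with $y_n$ and summing, we get
\begin{equation}\label{eq:duality}
\sum w_n(T)a_n=\int_0^T\langle f(T-t),h(t)\rangle\dd t-\sum\int_0^Tw_n(T-t)F_n(t)\dd t .
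\end{equation}

\begin{Lemma}\label{lem:dual}
Let $W\in L^2(\Omega)$ satisfy $|\sum W_na_n|\le K\NN(y)$ for every test family. Then $W\in\RR(T)$, with $\|f\|^2+\|w\|^2\le K^2$.
\end{Lemma}

\begin{proof}
The map $(h,\sum F_n\phi_n)\mapsto\sum W_na_n$ is a well defined linear functional, of norm at most $K$, on a subspace of $L^2(0,T;U)\times L^2(\Omega\times(0,T))$. By the Riesz theorem there are $f$ and $v=\sum v_n\phi_n$ with $\|f\|^2+\|v\|^2\le K^2$ and
\[
\sum W_na_n=\int_0^T\langle f(T-t),h(t)\rangle\dd t-\sum\int_0^Tv_n(T-t)F_n(t)\dd t .
\]
Compare this with \eqref{eq:duality} for the same $f$. Since $a_n$ and $F_n$ are arbitrary, we find $w_n(T)=W_n$ and $w_n=v_n$ for every $n$.
\end{proof}

\subsection{A transformation and some estimates}

Given a test family, we introduce the $U$-valued functions
\[
V(t,x)=\sum y_n(t)e_n(x),\qquad G(t,x)=\sum F_n(t)e_n(x).
\]
Since $e_n''=-\la_n^2e_n$, they satisfy
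\begin{equation}\label{eq:V}
\begin{gathered}
V_{tt}+\rho*V_t-Q(t)V_{xx}=G,\\
V(0,x)=0,\qquad V(t,0)=0,\qquad V_x(t,0)=h(t).
\end{gathered}
\end{equation}
The coefficient $Q$ does not depend on $x$. So an energy estimate in the direction of $x$ requires no regularity of $Q$.

The function $\Lambda(t)=\int_t^T\sqrt{Q}$ is a decreasing bi-Lipschitz map of $[0,T]$ onto $[0,S]$. Let $\Theta$ be its inverse, and put
\[
\Delta=\{(t,x):0<t<T,\ 0<x<\Lambda(t)\},\qquad B(t)=\big(V_t-\sqrt Q\,V_x\big)(t,\Lambda(t)).
\]

\begin{Lemma}\label{lem:side}
There is $C$ such that, for every test family,
\[
\iint_\Delta\big(|V_t|^2+|V_x|^2+|G|^2\big)+\int_0^T|B|^2\dd t\le C\NN(y)^2 .
\]
\end{Lemma}

\begin{proof}
The estimate of $G$ follows from \eqref{eq:direct}. Let
\[
\EE(x)=\int_0^{\Theta(x)}\big(|V_t|^2+Q|V_x|^2\big)\dd t .
\]
The integrand is a finite sum of products of a bounded function of $t$ and a smooth function of $x$. Moreover $\Theta$ is bi-Lipschitz, with $\Theta'=-Q(\Theta)^{-1/2}$ a.e. Hence $\EE$ is Lipschitz and can be differentiated a.e.\ by the usual rule. By \eqref{eq:V},
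\[
\partial_x\big(|V_t|^2+Q|V_x|^2\big)=2\partial_t\langle V_t,V_x\rangle+2\langle V_x,\rho*V_t-G\rangle .
\]
Since $V_x(0,x)=0$, the boundary terms form a square:
\[
\EE'(x)=-\frac{|B(\Theta(x))|^2}{\sqrt{Q(\Theta(x))}}+2\int_0^{\Theta(x)}\langle V_x,\rho*V_t-G\rangle\dd t .
\]
We integrate and use the conditions at $x=0$. With $\Delta_x=\{(t,x')\in\Delta:x'<x\}$,
\begin{equation}\label{eq:side}
\EE(x)+\int_{\Theta(x)}^T|B|^2\dd t=\int_0^TQ|h|^2\dd t+2\iint_{\Delta_x}\langle V_x,\rho*V_t-G\rangle .
\end{equation}
The sections of $\Delta$ at fixed $x$ are time intervals starting at $0$, so \eqref{eq:young} applies on them. The right hand side is therefore at most $C\NN(y)^2+C\int_0^x\EE$. Gronwall's inequality gives $\EE(x)\le C\NN(y)^2$. Then \eqref{eq:side} with $x=S$ gives the estimate of $B$.
\end{proof}

\subsection{The proof of Theorem~\ref{th:main}}

\paragraph{Step 1: an estimate near $t=0$.}
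Let $\epsilon=(S-S_0)/\sqrt{p_1}$. Then $0<\epsilon<T$ and $(0,\epsilon)\times(0,S_0)\subseteq\Delta$. For each $t<\epsilon$ we apply \eqref{eq:inverse} to the sequence $\{y_n'(t)\}$. Lemma~\ref{lem:side} then gives
\begin{equation}\label{eq:In}
\sum I_n\le C\NN(y)^2,\qquad\text{where }I_n=\int_0^\epsilon\big(y_n'^2+F_n^2\big)\dd t .
\end{equation}

\paragraph{Step 2: the estimate of $a_n$.}
We have $y_n''+\la_n^2Qy_n=\tilde F_n$, where $\tilde F_n=F_n-\rho*y_n'$. From $y_n(0)=0$ and \eqref{eq:young},
\[
\int_0^\epsilon\big(y_n^2+\tilde F_n^2\big)\dd t\le CI_n .
\]
Fix a smooth function $\kappa$, equal to $1$ near $0$ and to $0$ for $t\ge\epsilon$. Multiplying the equation by $\kappa^2y_n$, we get
\[
\la_n^2\int_0^\epsilon Q\kappa^2y_n^2\dd t=\int_0^\epsilon\big[\kappa^2y_n\tilde F_n+(\kappa^2y_n)'y_n'\big]\dd t\le CI_n .
\]
Furthermore $(\kappa y_n)''+\la_n^2Q\kappa y_n=\kappa\tilde F_n+2\kappa'y_n'+\kappa''y_n$. So $u(t)=(\kappa y_n)(T-t)$ satisfies
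\[
u(0)=u(T)=0,\qquad u'(T)=-a_n,\qquad J_{\la_n}(u)\le CI_n ,
\]
with $C$ independent of $n$. By \eqref{eq:lower} and \eqref{eq:In},
\[
\sum\frac{a_n^2}{\mu(\la_n,T)}\le C\NN(y)^2 .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:dual} prove (i), and with it the sufficiency of \eqref{eq:criterion}.

\paragraph{Step 3: the necessity of \eqref{eq:criterion}.}
Let $T>0$ be arbitrary. Inequality \eqref{eq:direct} with a single term gives $|\gamma_n|\le C\la_n$. Hence, with norms in $L^2$ over $(0,T)$, the solution of \eqref{eq:modal} satisfies
\[
\|w_n''\|\le C\big(\la_n\|f\|+\|w_n'\|+\la_n^2\|w_n\|\big).
\]
We insert this in the interpolation inequality $\|u'\|\le\eta\|u''\|+C\eta^{-1}\|u\|$, with $\eta=\eta_0/\la_n$ and $\eta_0$ small. This gives
\begin{equation}\label{eq:velocity}
\|w_n'\|\le C\big(\|f\|+\la_n\|w_n\|\big).
\end{equation}
Using \eqref{eq:modal} again, we find
\begin{equation}\label{eq:Jw}
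J_{\la_n}(w_n)\le C\la_n^2\big(\|f\|^2+\|w_n\|^2\big).
\end{equation}

Now suppose $X_s\subseteq\RR(T)$. The triples $(f,w,W)$ related as in Definition~\ref{def}, with $W\in X_s$, form a closed subspace of $L^2(0,T;U)\times L^2(\Omega\times(0,T))\times X_s$. Its projection on $X_s$ is onto, hence open. So $\phi_n$ is reached with $\|f\|+\|w\|\le C\la_n^s$. For this control $w_n(T)=1$, and \eqref{eq:upper} and \eqref{eq:Jw} give $\mu(\la_n,T)\le C\la_n^{2s}$. \qed

\subsection{The proof of Theorem~\ref{th:BV}}

We use the absolutely continuous functions
\[
E_1(t)=\int_0^{\Lambda(t)}|V_t|^2\dd x,\qquad E_2(t)=\int_0^{\Lambda(t)}|V_x|^2\dd x .
\]
Note that $E_2(0)=0$ and $E_1(0)=\|\sum a_ne_n\|^2_{L^2(0,S;U)}$. From \eqref{eq:V} and an integration by parts in $x$,
\begin{equation}\label{eq:forward}
E_1'+QE_2'=-\sqrt Q\,|B|^2+2\int_0^{\Lambda(t)}\langle V_t,G-\rho*V_t\rangle\dd x\qquad\text{a.e.}
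\end{equation}

\paragraph{Step 1: the inclusion $\RR_0(S)\subseteq\RR(T)$.}
On $(0,\delta)$ write $\log Q=\beta_+-\beta_-$, with $\beta_\pm$ bounded and nondecreasing on $[0,\delta]$. In the sense of measures,
\[
\mathrm d\big(e^{\beta_-}E_1+e^{\beta_+}E_2\big)\ge e^{\beta_-}(E_1'+QE_2')\dd t .
\]
By Lemma~\ref{lem:side} and \eqref{eq:young}, the right hand side of \eqref{eq:forward} has $L^1(0,T)$ norm at most $C\NN(y)^2$. Hence
\[
E_1(0)\le C\big(E_1(t)+E_2(t)+\NN(y)^2\big),\qquad0<t<\delta .
\]
We average in $t$ and use Lemma~\ref{lem:side} again to get $E_1(0)\le C\NN(y)^2$. If $W$ is given by \eqref{eq:R0}, then $|\sum W_na_n|\le\|g\|E_1(0)^{1/2}$. So $W\in\RR(T)$ by Lemma~\ref{lem:dual}.

\paragraph{Step 2: the opposite inclusion.}
Now let $\delta=T$, and consider test families with all $F_n=0$. We have
\[
\mathrm d\big(e^{-\beta_+}E_1+e^{-\beta_-}E_2\big)\le e^{-\beta_+}(E_1'+QE_2')\dd t .
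\]
With \eqref{eq:forward} and \eqref{eq:young} this gives
\[
E_1(t)+E_2(t)+\int_0^t|B|^2\le CE_1(0)+C\int_0^tE_1 .
\]
By Gronwall's inequality the left hand side is at most $CE_1(0)$. Identity \eqref{eq:side} at $x=S$, where $\EE(S)=0$, then gives $\|h\|^2\le CE_1(0)$. If $W\in\RR(T)$, it follows from \eqref{eq:duality} that
\[
\Big|\sum W_na_n\Big|\le C\|f\|\,\Big\|\sum a_ne_n\Big\|_{L^2(0,S;U)}
\]
for every finite sequence $\{a_n\}$. The Riesz theorem provides $g$ as in \eqref{eq:R0}.

The last assertion of the theorem follows from Step 1, because \eqref{eq:inverse} remains true when $S_0$ is increased. \qed

\section{Sharpness of the results}\label{sec:sharp}

\begin{Theorem}\label{th:sharp}
\begin{itemize}
\item[(i)] Fix $\Omega$, $c$, $T>0$ and $0\le\alpha<1$. There is a continuous $P$ with $1/2\le P\le2$, H\"older continuous of order $\alpha$ if $\alpha>0$, such that $X_s\not\subseteq\RR(T)$ for every $M$ and every $s\in[0,(1-\alpha)/2)$.
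\item[(ii)] Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. There is a continuous $P$, with $1/2\le P\le2$ and $|P(t+\delta)-P(t)|\le\omega(\delta)$, such that the string has $\RR(T)\ne L^2(0,\pi)$ for every $T>0$, every $c$ and every $M$.
\item[(iii)] For the string with any $P$ and $M$, if $L(T)<\ell$ then $\phi_1\notin\RR(T)$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Statement (ii) shows that the exceptional set of times in Theorem~\ref{th:rough}(i) must be allowed to depend on $W$. It also clarifies a point in the arXiv version of \cite{P13}, whose introduction asks for a smooth traction while its list of assumptions mentions only continuity. Continuity does not suffice for exact controllability with square integrable solutions.

We leave open the case $T=T_0$ when $P$ has unbounded variation on every interval $(T_0-\delta,T_0)$.
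\end{Remark}

\subsection{The loss of derivatives: proof of (i)}

Let $\{\nu_j\}$ be a subsequence of $\{\la_n\}$, and put
\[
\epsilon_j=\frac{\nu_j^{-\alpha}}{\log\nu_j},\qquad r_j=\nu_j\epsilon_j .
\]
Let $t_j$ be a multiple of $\pi/\nu_j$ nearest to $\nu_j^{-(1-\alpha)/2}$. We take the subsequence so sparse that
\[
t_1<T/2,\qquad t_{j+1}\le\nu_j^{-3}<\pi/\nu_j<t_j,\qquad\sum1/\log\nu_j\le1/16 .
\]
Let $\chi_j$ be the characteristic function of $[\pi/\nu_j,t_j]$. Define
\[
q_j=\chi_j\big(4\epsilon_j\sin2\nu_jt-4\epsilon_j^2\sin^4\nu_jt\big),\qquad Q=1+\sum q_j,\qquad P(t)=Q(T-t).
\]
Each $q_j$ is bounded by $8\epsilon_j$ and has Lipschitz constant $O(\epsilon_j\nu_j)$. So its $C^\alpha$ norm is $O(1/\log\nu_j)$, and $P$ has the required bounds and regularity.

Differentiation shows that
\[
v_j(t)=\frac{\sin\nu_jt}{\nu_j}\exp\Big(-2r_j\int_0^t\chi_j(s)\sin^2\nu_js\dd s\Big)
\]
solves $v_j''+\nu_j^2(1+q_j)v_j=0$, with $v_j(0)=0$ and $v_j'(0)=1$. It satisfies
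\[
\nu_j|v_j(t)|+|v_j'(t)|\le Ce^{-r_j\min(t,t_j)} .
\]
Note that $e^{-r_jt_j}$ tends to zero faster than every power of $1/\nu_j$.

Fix a smooth $\kappa$ with $\kappa=1$ on $[0,T/2]$ and $\kappa(T)=0$. The function
\[
(\kappa v_j)''+\nu_j^2Q\kappa v_j=\nu_j^2\kappa v_j\sum_{k\ne j}q_k+2\kappa'v_j'+\kappa''v_j
\]
is $O(\nu_j)$ on $[0,t_{j+1}]$, zero on $(t_{j+1},t_j)$, and $O(\nu_je^{-r_jt_j})$ on $[t_j,T]$. Hence $u(t)=(\kappa v_j)(T-t)$ satisfies
\[
J_{\nu_j}(u)\le C\big(\nu_j^{-1}+\nu_j^2e^{-2r_jt_j}+r_j^{-1}\big)\le C/r_j .
\]
By \eqref{eq:lower}, $\mu(\nu_j,T)\ge\nu_j^{1-\alpha}/(C\log\nu_j)$. So \eqref{eq:criterion} fails when $2s<1-\alpha$. \qed

\subsection{Lack of controllability at every time: proof of (ii)}

Let $m\ge2$ be an integer. We say that a traction has property $(\mathrm H_m)$ if for every $T\in[1/m,m]$ there is an integer $k\ge1$ with $\mu(k,T)>m$. For fixed $k$, the number $\mu(k,T)$ is jointly continuous in $T$ and in $P$, the latter with the uniform norm. By compactness of $[1/m,m]$, property $(\mathrm H_m)$ is stable under small uniform perturbations of $P$.

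\begin{Lemma}\label{lem:perturb}
Let $m\ge2$. Let $P_0$ be smooth on $[0,\infty)$, with bounded derivative and $1/2\le P_0\le2$, and let $\tau(t)=\int_0^t\sqrt{P_0}$. There is a real trigonometric polynomial $Y$ such that
\[
P_0(t)\big(1+N^{-1}Y(N\tau(t))\big)
\]
has property $(\mathrm H_m)$ for all large integers $N$.
\end{Lemma}

This lemma too is proved in the Appendix. The perturbation $N^{-1}P_0Y(N\tau)$ is $O(1/N)$ and is Lipschitz uniformly in $N$. Its increments over intervals of length $\delta$ are therefore at most $C\min(\delta,1/N)$, and
\[
\sup_{\delta>0}\frac{\min(\delta,1/N)}{\omega(\delta)}\le\sup_{0<\delta\le1/N}\frac\delta{\omega(\delta)}\longrightarrow0 .
\]

We start from $P_1=1$. For $m\ge2$ we obtain $P_m$ from $P_{m-1}$ by Lemma~\ref{lem:perturb}. We then choose $\eta_m>0$ so that every traction within uniform distance $\eta_m$ of $P_m$ has property $(\mathrm H_m)$. At step $m$ we take $N$ so large that the increments of $P_m-P_{m-1}$ are at most $2^{-m}\omega(\delta)$ and
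\[
\|P_m-P_{m-1}\|_\infty\le2^{-m}\min(1,\eta_2,\dots,\eta_{m-1}).
\]
All the $P_m$ lie between $1/2$ and $2$. Their uniform limit $P$ has the required modulus of continuity and has every property $(\mathrm H_m)$. So $\sup_k\mu(k,T)=\infty$ for every $T>0$.

For any string, every positive integer is within a fixed distance of some $\la_n$. Lemma~\ref{lem:mu}(d) gives $\sup_n\mu(\la_n,T)=\infty$, so \eqref{eq:criterion} fails for $s=0$. \qed

\subsection{The control time: proof of (iii)}

For complex $\la$ let $z(t,\la)$ solve $z''+\rho*z'+\la^2Qz=0$ with $z(0)=0$, $z'(0)=1$, where $Q(t)=P(T-t)$. Suppose that $f$ steers the string to $\phi_1$. The function
\[
\Phi(\la)=\int_0^Tf(T-t)z(t,\la)\dd t
\]
is entire and even, and $w_n(T)=\gamma_n\Phi(\la_n)$ by \eqref{eq:duality}. So $\Phi\not\equiv0$, and $\Phi(\pm\la_n)=0$ for $n\ge2$.

Given $\eta>0$, choose $q\in C^1[0,T]$ with $\sqrt{p_0}\le q\le\sqrt{p_1}$ and $\|q-\sqrt Q\|_{L^1}\le\eta$. The functions $Z_\pm=z'\pm i\la qz$ satisfy
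\[
Z_\pm'=\pm i\la qZ_\pm+\la^2(q^2-Q)z\pm i\la q'z-\rho*z' .
\]
Let $Z(t)$ be the maximum of $|Z_+|$ and $|Z_-|$ on $[0,t]$. It bounds $|z'|$ and $|\la qz|$ on that interval. Hence
\[
Z(t)\le1+\int_0^t\big(q|\im\la|+C|\la|\,|q-\sqrt Q|+C_\eta\big)Z\dd s .
\]
Gronwall's inequality gives $\log|\Phi(\la)|\le L(T)|\im\la|+C\eta|\la|+C_\eta$. We apply Jensen's formula on $|\la|=r$ and use $\la_n=n\pi/\ell+O(1)$:
\[
\frac{2\ell}\pi r-O(\log r)\le\frac{2L(T)}\pi r+C\eta r+C_\eta .
\]
Letting $r\to\infty$ and then $\eta\to0$, we get $L(T)\ge\ell$. \qed

\section{Source reconstruction}\label{sec:source}

The reconstruction method of \cite{P13} needs only that each eigenfunction be reachable. So it extends to every traction considered here.

Take the string with zero initial and boundary data, and add $b(\xi)\sigma(t)$ to the right hand side of \eqref{eq:model}. The function $b\in L^2(0,\pi)$ is unknown and the signal $\sigma$ can be chosen. As in \cite{P13}, the output $\eta(t)$ is the slope at $\xi=0$, computed termwise from the eigenfunction expansion.

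\begin{Corollary}
Let $L(T)>\ell$. For every $k$ there is a signal $\sigma_k\in L^2(0,T)$, independent of $b$, such that the series of the output $\eta_k$ converges in $L^2(0,T)$ and has sum $b_k$ at $t=T$. Thus $b=\sum\eta_k(T)\phi_k$. If $b\in X_{1/2}$, the series of the output converges uniformly on $[0,T]$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{th:rough}(ii) there is a boundary control $f$ whose solution $w=\sum w_n\phi_n$ reaches $\phi_k$. Take $\sigma_k=f+M*f$. By \eqref{eq:modal}, the Fourier coefficients of the solution of the source problem are $b_nw_n/\gamma_n$. Hence $\eta_k=\sum b_nw_n$. This series converges in $L^2(0,T)$ because $\sum\|w_n\|^2<\infty$, and at $t=T$ it reduces to $b_k$. Finally, \eqref{eq:velocity} gives
\[
\la_n^{-1}\max|w_n|^2\le2\la_n^{-1}\|w_n\|\,\|w_n'\|\le C\big(\|w_n\|^2+\la_n^{-2}\|f\|^2\big).
\]
The right hand side is summable, which proves the last statement.
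\end{proof}

\section{Appendix: proofs of the auxiliary results}

\paragraph{Proof of Lemma~\ref{lem:mu}.}
Let $u\in H^2(0,T)$ be complex valued, with $u(0)=0$. Two integrations by parts give
\[
\int_0^T\psi\,\big[u''+(\la^2P-i\la)u\big]\dd t=\psi(T)u'(T)-\psi'(T)u(T).
\]
By \eqref{eq:mu} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:green}
\Big|u'(T)-\frac{\psi'(T)}{\psi(T)}u(T)\Big|^2\le\mu(\la,T)\int_0^T\big|u''+(\la^2P-i\la)u\big|^2\dd t .
\end{equation}

(a) For real $u$ the last integral is $J_\la(u)$. The imaginary part of the number on the left is $-\la\mu(\la,T)u(T)$, which gives \eqref{eq:upper}. If $u(T)=0$ we get \eqref{eq:lower}.

(b) Let $\chi=\psi'+i\la\psi$. For $t>0$ we have $\im(\chi/\psi)>\la$. So $|\chi|\ge\la|\psi|$, and we can choose continuous arguments with $0<\arg\chi-\arg\psi<\pi$. From
\[
\chi'=i\la\chi+\big(\la^2(1-P)+i\la\big)\psi
\]
we get $|\chi'/\chi|\le\la(2+p_1)+1$. Now $\la\mu(\la,\cdot)$ is the derivative of $\arg\psi$. So for $0<s<K$,
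\[
\la\int_s^K\mu(\la,T)\dd T\le\pi+\int_s^K|\chi'/\chi|\dd t\le\pi+K\big(\la(2+p_1)+1\big).
\]
Let $s\to0$.

(c) Let $\la\ge\max(1,2/\delta)$, $r=\la^{1-\alpha}$ and $I=[T-\delta/(2r),T]$. On $I$ the function $P_\la(t)=\la\int_{t-1/\la}^tP$ satisfies
\[
|P-P_\la|\le Hr/\la,\qquad|P_\la'|\le Hr\quad\text{a.e.}
\]
Let $v''+\la^2P_\la v=0$ with $v(T)=1$, $v'(T)=0$. The energy $v'^2+\la^2P_\la v^2$ has logarithmic derivative bounded by $Hr/p_0$. So $|v|\le C$ and $|v'|\le C\la$ on $I$.

Take a smooth $\kappa$ which vanishes to the left of $I$, with $\kappa(T)=1$ and $|\kappa^{(j)}|\le Cr^j$ for $j\le2$. Since $1\le r\le\la$, the function $u=\kappa v$ satisfies $|u''+\la^2Pu|\le C\la r$ on $I$. Hence $J_\la(u)\le C\la^2r$, and \eqref{eq:upper} gives $\mu(\la,T)\le Cr$.

(d) Write $\mu_\la=\mu(\la,T)$. In \eqref{eq:green} take $u=\psi_\nu/\psi_\nu(T)$ and keep the imaginary part on the left:
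\[
|\nu\mu_\nu-\la\mu_\la|\le|\la-\nu|\big((\la+\nu)p_1+1\big)\sqrt{\mu_\la\mu_\nu}.
\]
Divide by $\nu\mu_\la$. The number $x=\sqrt{\mu_\nu/\mu_\la}$ satisfies $x^2\le C(1+x)$, so it is bounded. \qed

\paragraph{Proof of Lemma~\ref{lem:perturb}.}
We put finitely many frequencies in resonance. Their phases are chosen so that, whatever the final time, one of them gives a solution which decays backward from a zero.

Let $r\ge1$ be a number to be fixed later, and put
\[
\delta=r^{-1}e^{-2rm},\qquad\theta_j=\delta\sum_{1\le l<j}\frac1l .
\]
Choose $j_0$ with $\theta_{j_0+1}\ge\pi$. On $[\theta_j,\theta_{j+1}]$ we have $0\le j(\theta-\theta_j)\le\delta$. By periodicity,
\begin{equation}\label{eq:cover}
\text{for every real $\theta$ there is $j\le j_0$ with }|\sin j(\theta-\theta_j)|\le\delta .
\end{equation}
We take
\[
Y(\theta)=-\sum_{l=1}^{j_0}\frac{4r}l\sin2l(\theta-\theta_l),\qquad P=P_0\big(1+N^{-1}Y(N\tau)\big).
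\]

Fix $j\le j_0$, and let $k=jN$ and $\vartheta(t)=j(N\tau(t)-\theta_j)$. For a real solution of $z''+k^2Pz=0$ put
\[
\zeta=\big(P_0^{-1/4}z'+ikP_0^{1/4}z\big)e^{-i\vartheta}.
\]
Differentiation gives the real linear system
\[
\zeta'=-\frac{P_0'}{4P_0}e^{-2i\vartheta}\bar\zeta-\frac{j\sqrt{P_0}}{2i}\,Y(N\tau)\big(\zeta-e^{-2i\vartheta}\bar\zeta\big).
\]
Its coefficients are bounded uniformly in $N$. By the Riemann--Lebesgue lemma, the weak$^*$ limits in $L^\infty(0,m)$ of $e^{-2i\vartheta}$, $Y(N\tau)$ and $Y(N\tau)e^{-2i\vartheta}$ are $0$, $0$ and $2ir/j$. So the limit system is
\[
\zeta'=r\sqrt{P_0}\,\bar\zeta .
\]
In this system the real part of $\zeta$ is proportional to $e^{r\tau}$ and the imaginary part to $e^{-r\tau}$.

The fundamental matrices, normalized at $t=0$, are bounded and Lipschitz on $[0,m]$ uniformly in $N$. Every uniform limit point of them solves the limit system. Hence they converge uniformly to its fundamental matrix, and their inverses converge uniformly as well.

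Now let $T\in[1/m,m]$. By \eqref{eq:cover} we can choose $j\le j_0$ with $|\sin\vartheta(T)|\le\delta$. Take the solution with $z(T)=0$ and $z'(T)=1$, so that $\zeta(T)=P_0(T)^{-1/4}e^{-i\vartheta(T)}$. Then for $0\le t\le T$
\[
|\zeta(t)|\le2e^{-r(T-t)/2}+2\delta e^{2rm}+o(1)\qquad(N\to\infty).
\]
The remainder is uniform in $t$ and $T$, because there are finitely many values of $j$. So for large $N$
\[
\int_0^T\big(z'^2+k^2z^2\big)\dd t\le C_m/r ,
\]
where $C_m$ depends only on $m$. Fix a smooth $\kappa$ with $\kappa(0)=0$ and $\kappa=1$ for $t\ge1/(2m)$. Then $J_k(\kappa z)\le C_m'/r$, with $C_m'$ depending only on $m$. By \eqref{eq:lower}, $\mu(k,T)\ge r/C_m'$. It is enough to fix $r>mC_m'$. \qed

\paragraph{Inequality \eqref{eq:inverse} for the string.}
Let $v=\sum a_n\la_n^{-1}\sin(\la_n\tau)\phi_n(\xi)$, regarded as a function of $x=\int_0^\xi c^{-1/2}$ and $\tau$. Then $v_{\tau\tau}=v_{xx}+\beta v_x$ with $\beta=\beta(x)$ bounded, and $v$ vanishes for $x=0$ and for $\tau=0$. As in Lemma~\ref{lem:side}, the function $\EE(x)=\int_0^{\ell-x}(v_\tau^2+v_x^2)\dd\tau$ satisfies $\EE'\le2\|\beta\|_\infty\EE$. So $\EE(x)\le C\EE(0)$.

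We integrate $(\partial_\tau-\partial_x)(v_\tau+v_x)=\beta v_x$ along a characteristic:
\[
v_\tau(x,0)=v_x(0,x)-\int_0^x(\beta v_x)(x-\tau,\tau)\dd\tau .
\]
Hence $\int_0^\ell v_\tau(x,0)^2\dd x\le C\EE(0)=C\int_0^\ell v_x(0,\tau)^2\dd\tau$. This is \eqref{eq:inverse} with $S_0=\ell$. \qed

\end{document}
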